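# Exponential Lower Bound and Stability Threshold for Mixed-Integer EM on Scalar Systems with Missing Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for expectation-maximization (EM) with mixed discrete and continuous parameters does not bound how often the discrete ones change. We study this question for the Kalman sparse Bayesian learning algorithm, which estimates an input variance and a binary mask of missing outputs. For every unstable scalar system and an explicit nonempty open set of Markov priors on the mask, we construct a noise level and $K$ integer observations of $O(K)$ bits on which the algorithm visits $2^{\Omega(K)}$ masks. The run starts from unit variance and the all-ones mask. In the same setting, approximating the limiting variance within a fixed constant is PSPACE-hard. Conversely, if the state coefficient has magnitude at most one, then for almost every bursty prior the number of mask changes is polynomial in $K$ and the logarithmic size of the data and initialization.

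## I. Introduction

The EM algorithm increases its objective at every step, and its classical theory shows that limit points are stationary under continuity assumptions [1]. Joseph [2] extended this theory to parameters with a finite discrete component. The motivating example is the sparse Bayesian learning (SBL) algorithm of [3] for linear systems with bursty missing outputs. Like earlier EM methods for jump Markov linear systems [4], it alternates a Kalman smoother with a Viterbi search. The guarantee in [2] is asymptotic, so it leaves open whether the limit is approached in polynomially many iterations.

Negative answers are known for other iterative methods. The $k$-means method can take exponentially many steps in the plane [5], as can the Hartigan–Wong method on the line [6]. Predicting the output of $k$-means is PSPACE-complete [7]. Symmetric threshold networks have exponential transients [8] and simulate polynomial space [9]. These constructions choose many centers or many couplings freely. In a scalar time-invariant system, the state covariance is determined up to scale by one fixed number, and the algorithm re-estimates that scale at every step. We know of no earlier superpolynomial lower bound or polynomial upper bound on the number of mask changes in this model.

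We make two contributions. First, we show that no polynomial iteration bound can be added to the result of [2], even for one fixed scalar system. Every unstable scalar system, under an open set of priors, admits exponentially long runs and has a PSPACE-hard limit. Second, we prove that a scalar system that is not unstable allows only polynomially many mask changes, for almost every bursty prior.

## II. Statistical Model and Lower Bound

Consider the scalar case of the model in [2, Sec. III],

$$x_k=Dx_{k-1}+u_k,\qquad y_k=\alpha_kx_k+w_k,\qquad k=1,\dots,K. \tag{1}$$

Here, $K\ge2$, $x_0=0$, and the variables $u_k\sim\mathcal N(0,\gamma)$ and $w_k\sim\mathcal N(0,\sigma^2)$ are independent. The unknown is $\boldsymbol\theta=(\gamma,\boldsymbol\alpha)$. We call $\boldsymbol\alpha\in\{0,1\}^K$ the *mask* and its indices *sites*.

The mask has a Markov prior with $\mathbb P\{\alpha_1=1\}=\pi$ and $\mathbb P\{\alpha_k=i\mid\alpha_{k-1}=i\}=p_i$, where $p_0,p_1,\pi\in(0,1)$. Equivalently,

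$$\log p(\boldsymbol\alpha)=\text{const}+\sum_{k=1}^K b_k\alpha_k-J\sum_{k=1}^{K-1}|\alpha_{k+1}-\alpha_k|, \tag{2}$$

where

$$J=\frac12\log\frac{p_0p_1}{(1-p_0)(1-p_1)},\qquad b_k=b\triangleq\log\frac{p_1}{p_0}\quad(1<k<K).$$

The values of $b_1$ and $b_K$ do not depend on $K$. The prior is *bursty* if $J>0$, that is, if $p_0+p_1>1$.

Let $\mathbb E$ denote expectation under the posterior of $\boldsymbol x$ at the current iterate $\boldsymbol\theta$. The EM update is

$$\gamma^+=\frac1K\sum_k\mathbb E u_k^2,\qquad \boldsymbol\alpha^+\in\arg\max_{\boldsymbol a\in\{0,1\}^K}\Big\{\sum_k s_ka_k+\log p(\boldsymbol a)\Big\}, \tag{3}$$

with scores $s_k=\mathbb E[2y_kx_k-x_k^2]/(2\sigma^2)$. Ties may be broken arbitrarily. For a bursty prior, put $J_0=2J+\max_k|b_k|$. Changing one bit shows that

$$s_k>J_0\ \Rightarrow\ \alpha_k^+=1,\qquad s_k<-J_0\ \Rightarrow\ \alpha_k^+=0. \tag{4}$$

Since the M-step includes the mask prior, the objective is $L(\boldsymbol\theta)=\log p(\boldsymbol y;\boldsymbol\theta)+\log p(\boldsymbol\alpha)$. Its increase equals the M-step gain plus the Kullback–Leibler divergence between successive posteriors. With $\rho=\gamma^+/\gamma$, this gives

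$$L(\boldsymbol\theta^+)-L(\boldsymbol\theta)\ge\frac K2(\rho-1-\log\rho)+\mathrm{KL}\big(p(\boldsymbol x|\boldsymbol y;\boldsymbol\theta)\,\big\|\,p(\boldsymbol x|\boldsymbol y;\boldsymbol\theta^+)\big). \tag{5}$$

We can now state the lower bound.

**Theorem 1.** *Fix $D$ with $|D|>1$ and a prior satisfying*

$$0<|b|<2J(1-D^{-2}). \tag{6}$$

*Run (3) from $\gamma^{(0)}=1$ and $\boldsymbol\alpha^{(0)}=\mathbf 1$, with $\sigma^2=|D|^{3K/2}$ and integer observations of $O(K)$ bits each. There is a constant $c>0$, depending only on $D$ and the prior, for which the following hold.*

1. *For infinitely many $K$, there are observations and an index $r_*\ge2^{cK}$ such that $\boldsymbol\alpha^{(1)},\dots,\boldsymbol\alpha^{(r_*)}$ are distinct and*
$$\max_{r\le r_*}\gamma^{(r)}\le1+c,\qquad\liminf_{r\to\infty}\gamma^{(r)}\ge1+2c,\qquad L(\boldsymbol\theta^{(r_*+1)})-L(\boldsymbol\theta^{(r_*)})\ge2^{cK}.$$
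2. *If $D,p_0,p_1,\pi$ are rational, it is PSPACE-hard, given $\boldsymbol y$, to distinguish $\sup_r\gamma^{(r)}\le1+c$ from $\liminf_r\gamma^{(r)}\ge1+2c$.*

*Proof.* See Appendix A. ∎

Thus, after exponentially many iterations, the variance can still be a constant away from all its limit points, and the objective can be exponentially far below its limit. Part 2 shows that no other polynomial-time procedure can predict the limit unless $\mathrm P=\mathrm{PSPACE}$. These are worst-case statements, since the observations are constructed rather than sampled from (1).

For every $|D|>1$, condition (6) defines a nonempty open set of bursty priors. It holds whenever $p_0\ne p_1$ are close enough to a common value in $(1/2,1)$. The proof also applies when $\gamma$ is held at $1$, as in the Kalman–Viterbi iteration with known model parameters [4]. The run then still visits exponentially many masks, and deciding the eventual value of $\alpha_{K-1}$ is PSPACE-hard.

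## III. Analysis for Stable and Marginally Stable Systems

We next show that, for almost every bursty prior, Theorem 1 requires instability.

Call the prior *tie-free* if, for every $K\ge2$, complementing a nonempty interval on which $\boldsymbol\alpha$ is constant always changes $p(\boldsymbol\alpha)$. Such an operation changes the number of ones, so it changes the first bit or a transition count. Each possible tie is therefore a nontrivial polynomial equation in $(p_0,p_1,\pi)$. Hence almost every prior is tie-free.

**Theorem 2.** *Let $|D|\le1$, and let the prior be bursty and tie-free. Take any $\boldsymbol y$, $\sigma^2>0$, $\gamma^{(0)}>0$, and $\boldsymbol\alpha^{(0)}$, and put*

$$\nu=\log\Big(K+\frac{\gamma^{(0)}+\|\boldsymbol y\|^2}{\sigma^2}\Big).$$

*The number of indices $r$ with $\boldsymbol\alpha^{(r+1)}\ne\boldsymbol\alpha^{(r)}$ is $O(K^{13}+K^8\nu+\nu^2)$, with a constant depending only on the prior. Moreover, $\boldsymbol\theta^{(r)}$ converges to a single point of $[0,\infty)\times\{0,1\}^K$.*

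*Proof.* See Appendix B. ∎

Theorem 2 bounds the number of changes, not the time of the last one. We have not optimized its exponents.

The instances of Theorem 1 have $\nu=O(K)$. Consequently, for scalar systems, *the number of mask changes is polynomial in $K$ and $\nu$ for almost every bursty prior if and only if $|D|\le1$.*

For example, take $(p_0,p_1,\pi)=(0.8,0.9,0.5)$. Turning an interval of zeros into ones either changes the power of $3$ in $p(\boldsymbol\alpha)$ or multiplies $p(\boldsymbol\alpha)$ by $1/32$, $1/8$, or $1/4$. So this prior is tie-free. The worst-case count is polynomial for $|D|\le1$ and, by (6), exponential for $|D|\ge1.02$.

## IV. Conclusion

We showed that the convergence result of [2] cannot be strengthened to a polynomial iteration bound, even for a fixed unstable scalar system. For scalar systems, $|D|\le1$ is exactly the range in which almost every bursty prior gives polynomially many mask changes. Our results leave open stable systems with vector states, and unstable systems whose priors violate (6), including $p_0=p_1$.

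## Appendix A: Proof of Theorem 1

We build a restricted threshold network that counts and computes, and then encode it in the observations. Doubling a running time by resetting a smaller gadget is an idea from [5], [8]. Driving a computation by an exponential clock, with separated weight scales, follows [9]. The gadgets below are designed for the couplings that (1) can realize.

### Relay chains

A *relay chain* has a state $\boldsymbol z\in\{0,1\}^N$. Relay $j$ is specified by $(v_j,h_j,\tau_j)$, with an integer weight $v_j\ne0$, an integer $h_j\ge1$, and a threshold $\tau_j$. Its *drive* is

$$V_j=\sum_{i<j}v_iz_i+h_jz_j.$$

All relays update simultaneously, to $1$ if $V_j>\tau_j$ and to $0$ if $V_j<\tau_j$. There are two kinds.

- A *plain* relay has $\tau_j\in\mathbb Z+\frac12$.
- A *reader* has $j<N$, $v_j>0$, $\tau_j\in\mathbb Z$, and a binary word $\boldsymbol\omega_j=(\omega_{j,l})_{l>j}$. When $V_j=\tau_j$, it updates to $1$ exactly if $(z_{j+1},\dots,z_N)\ge\boldsymbol\omega_j$ lexicographically.

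Short words are padded with zeros, so appending relays does not affect earlier ones. An *input* to a chain is a number added to every drive. The *output* is $U(\boldsymbol z)=\sum_jv_jz_j$.

The run starts at $\boldsymbol z(0)=\mathbf 0$ with input $0$. Given an integer $U_*\ge0$, an *alarm* occurs at the first step with $U>U_*$. We write $W$ for an integer upper bound on $U_*$ and all $|v_j|,h_j,|\tau_j|$.

For an integer $R\ge2$, an *$R$-timer of duration $T$* is a chain with the following properties.

- With input $0$, its states increase lexicographically from $\mathbf0$ until step $T$, when it reaches a fixed state $\boldsymbol F$ with output $0$.
- Input $1$ maps $\boldsymbol F$ to $\mathbf1$, and every input at most $-1-R$ maps $\mathbf 1$ to $\mathbf 0$.

**Lemma 3.** *Four relays can be prepended to an $R$-timer of duration $T$ to obtain an $R$-timer of duration $2T+3$ that runs the original timer twice.*

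*Proof.* Prepend, in this order:

1. a reader $(1,1,0)$ with word $11$;
2. a reader $(1,1,0)$ with word $00\boldsymbol F$;
3. a plain relay $(-2,1,\frac12)$;
4. a plain relay $(-R,1,\frac12)$.

These relays stay at zero until the old timer reaches $\boldsymbol F$. The update rule then gives the following states.

| Step | New relays | Their output | Old timer |
|---|---|---|---|
| $T$ | $0000$ | $0$ | $\boldsymbol F$ |
| $T+1$ | $0100$ | $1$ | $\boldsymbol F$ |
| $T+2$ | $0111$ | $-1-R$ | $\mathbf 1$ |
| $T+3$ | $1110$ | $0$ | $\mathbf 0$ |

The state $1110$ has drives $1,2,3,0$ and persists, so the old timer runs again. The whole run increases lexicographically and ends at $(1110,\boldsymbol F)$. Input $1$ maps this state to $\mathbf1$.

In state $\mathbf1$, an input at most $-1-R$ gives the new relays drives at most $-R,\,1-R,\,2-R,\,-R$. It also gives the old timer an input at most $-1-2R$. Hence all relays reset. ∎

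**Lemma 4.** *(a) For every $n\ge1$, there is a chain with $N=4n+1$ and $W=2$ whose states are distinct up to an alarm at step $3\cdot2^n-2$.*

*(b) Deciding whether a chain has an alarm is PSPACE-hard, even with $W$ written in unary.*

*Proof.* For (a), the empty chain is a $2$-timer of duration $0$. Applying Lemma 3 $n$ times gives a timer of duration $3(2^n-1)$ whose output never exceeds $1$. Prepend a reader $(2,1,0)$ whose word is the final state, and take $U_*=1$.

For (b), we reduce from the following problem. Boolean variables $\mathsf x_1,\dots,\mathsf x_S$ start at zero, and each is updated synchronously to the AND or OR of two literals. Does $\mathsf x_S$ ever equal $1$?

This problem is PSPACE-hard by a standard argument. Represent each configuration bit of a polynomial-space machine together with its complement. One machine step is then a layered AND/OR circuit. Identify its output layer with its input layer, and initialize all other layers to zero. Zero layers produce zero layers, so the accepting bit is eventually $1$ exactly when the machine accepts. Finally, complement the variables that start at $1$.

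If $\mathsf x_S$ ever equals $1$, it does so within $2^S$ steps. Put $C=5S$, $M=2C+1$, $R=8CM$, and $H=(S+1)R$.

*Clock.* Take the relays $(M,1,(i-1)M-\frac12)$ for $i=1,\dots,4C$. Follow them by the relays $(-2M,4CM,(i-1)M-\frac12)$ in the order $i=4C,\dots,2C+1$.

By induction, at step $t\le4C$ exactly the relays with label $i\le t$ are on. In particular, a relay of the second group has drive $tM$ for $t<i$, and drive $(2i-t+4C)M$ for $t\ge i$. The output is the *ramp*

$$0,\ M,\ \dots,\ 2CM,\ \dots,\ M,\ 0.$$

The final state is $\mathbf1$ and its drives are at most $8CM$, so this chain is an $R$-timer.

Apply Lemma 3 $S$ times. The output $I$ of the resulting clock consists of $2^S$ ramps, separated by values in $[-1-SR,1]$. After the last ramp it stays at zero.

*Memory.* Append $C$ triples of relays. Triple $i$ has a sign $e_i=\pm1$, levels $a_i\in\{C+1,\dots,2C\}$ and $a_i'\in\{0,\dots,C-1\}$, and offsets $\eta_i,\eta_i'\in[-C,C]$. Each level is used once. The triple consists of

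$$\begin{aligned}
\text{a latch: }&\big(-H,\ (a_i-a_i'-1)M,\ (a_i-\tfrac12)M\big),\\
\text{a cell: }&\big(e_i,\ (a_i-a_i')M+H+\eta_i-\eta_i',\ a_iM+\eta_i\big),\\
\text{a twin: }&\big(H,\ (a_i-a_i'-1)M+H,\ (a_i-\tfrac12)M\big).
\end{aligned}$$

Let $X_i$ be the signed sum of the first $i-1$ cell states. Then $|X_i|\le i-1\le C<M/2$ for $i\le C+1$.

Suppose every latch agrees with its twin, and let $\ell$ be the state of latch $i$. Its drive is $I+X_i+(a_i-a_i'-1)M\ell$. Its twin has the same drive with $X_{i+1}$ in place of $X_i$. Both therefore turn on in response to $I=a_iM$ on the ascent, and turn off in response to $I=a_i'M$ on the descent. Both stay off between ramps. Thus they always agree, and their outputs cancel.

Apart from ties, the cell turns on when

$$I+X_i-H\ell>a_iM+\eta_i,$$

and turns off when

$$I+X_i+H(1-\ell)<a_i'M+\eta_i'.$$

The choice of $H$ excludes turning on when $\ell=1$ and turning off when $\ell=0$. While $\ell=0$ we have $I\le a_iM$, and while $\ell=1$ we have $I\ge a_i'M$. In each case equality holds once per ramp. At all other times the gap is at least $M$, which excludes both a change and a tie.

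Each ramp consequently gives every cell one instruction of each type:

- *raise:* set the cell to $1$ if $X_i>\eta_i$;
- *lower:* set the cell to $0$ if $X_i<\eta_i'$.

The instructions execute one at a time, and all raises precede all lowers. The levels let us choose both orders freely. The offsets $\eta_i=\frac12-C$ and $\eta_i'=C-\frac12$ make the respective instructions unconditional.

*Program.* Give each of the $2S$ literal occurrences a pair of consecutive cells with signs $+1,-1$. Sort the pairs by the variable they refer to. After them, place result cells $1,\dots,S$ with sign $+1$. Between ramps, both cells of a pair hold the value of their variable, and all result cells hold $0$. This is true initially.

On the ascent, process $g=S,\dots,1$ as follows.

1. For each of the two literals in the update of $\mathsf x_g$, unconditionally raise one cell of its pair: the second for a positive literal and the first for a negative literal. The pair now contributes $\mathsf x-1$ or $1-\mathsf x$, respectively, to later signed sums.
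2. All other pairs and all earlier result cells contribute zero. So result cell $g$ sees the sum of the two literals minus the number $n_g$ of positive ones. Raise it with offset $\frac12-n_g$ for OR, or $\frac32-n_g$ for AND.
3. Unconditionally raise the other cell of each of these two pairs.

Now all pair cells equal $1$, and the result cells hold the updated variables.

On the descent, process $g=1,\dots,S$. Treat the pairs referring to $\mathsf x_g$ in chain order.

1. The first cell of the pair is a reader with $\eta=-C$ and $\eta'=0$, so its raise is unconditional. At its lower instruction, all earlier pairs contribute zero, and it is tied. The relays between it and result cell $g$ have known states: pair cells equal $1$, result cells equal $0$, and latches and twins are determined by the position in the ramp. Take its word to be these known states followed by $1$. It then stays on exactly when result cell $g$ is on.
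2. Lower the second cell with $\eta'=\frac12$. It sees only the first cell's contribution and copies that cell.

After these pairs, lower result cell $g$ unconditionally. The descent restores the invariant, so each ramp performs one Boolean update.

Finally, change the weight of result cell $S$ from $1$ to $H$, and set $U_*=2CM+C$. Until that cell first turns on, the run is unchanged and the output is at most $U_*$. When it turns on, the output is at least $H-C>U_*$. All parameters are polynomial in $S$. ∎

The next lemma replaces lexicographic comparisons by linear ones.

**Lemma 5.** *Let $c_j>0$ satisfy $c_{j+1}\le c_j/(8W)$. Define*

$$\Phi_j(\boldsymbol z)=c_j(V_j-\tau_j)+v_j\times\begin{cases}\sum_{l>j}c_lz_l,&j\text{ plain},\\[2pt] \sum_{l>j}c_l(z_l-\omega_{j,l})+c_N/4,&j\text{ a reader}.\end{cases}$$

*Then $|\Phi_j(\boldsymbol z)|\ge c_N/4$, and relay $j$ updates to $1$ exactly when $\Phi_j(\boldsymbol z)>0$.*

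*Proof.* The second term vanishes for $j=N$. Otherwise its magnitude is at most $W(\frac87+\frac14)c_{j+1}\le c_j/4$. If $V_j\ne\tau_j$, the first term has magnitude at least $c_j/2$ and decides the sign.

At a tie, $v_j\ge1$. The sum $\sum_{l>j}c_l(z_l-\omega_{j,l})$ is zero if the words agree. Otherwise it has the sign of their first difference and magnitude at least $\frac67c_N$. ∎

### Construction of the observations

Multiplying $x_k$ and $y_k$ by $(-1)^k$ changes the sign of $D$, so assume $D>1$. Define

$$q=D^{-2},\qquad m_k=\frac{D^k-D^{-k}}{\sqrt{D^2-1}},\qquad t_k=\frac1{D^{2k}-1},\qquad\lambda_k=\frac{m_k^2}{\sigma^2}.$$

For $k\le l$, we have $\operatorname{Cov}(x_k,x_l)=\gamma D^l(D^k-D^{-k})/(D^2-1)$. Hence the normalized states $\tilde x_k=x_k/m_k$ have covariance $\gamma\boldsymbol\Sigma$, where

$$\boldsymbol\Sigma=\mathbf1\mathbf1^{\mathsf T}+\boldsymbol T,\qquad T_{kl}=t_{\max(k,l)}.$$

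Since $t_k$ is positive and decreasing, $\boldsymbol T$ is positive semidefinite. We specify the observations through numbers $\beta_k$ by

$$y_k=m_k(1+\beta_k/\lambda_k).$$

Given a chain, put

$$E=N(\kappa W+2),\qquad K=16E,\qquad\varepsilon=D^{-K/2},$$

where $\kappa$ is a sufficiently large integer depending only on $D$ and the prior. Then $\sigma^2=\varepsilon^{-3}$, and

$$\lambda_k=\Theta(D^{2k}\varepsilon^3),\quad\lambda_K=\Theta(1/\varepsilon),\quad\lambda_kt_k=O(\varepsilon^3),\quad q^{2E}=\varepsilon^{1/2},\quad q^{3E}=\varepsilon^{3/4}. \tag{7}$$

Below, the constants in $O$, $\Omega$, and $\Theta$ depend only on $D$ and the prior, and not on the choice of $\kappa$. The notation $\tilde O$ also hides a fixed power of $K$. We assume that $K$ is large, increasing $W$ if necessary. The construction has five parts.

*1) Anchors.* Fix an integer $A\ge J_0+1$. An *on-anchor* is a site with $\beta_k=A$, and an *off-anchor* is one with $\beta_k=-A$. Set $\beta_k=0$ for $k<2E$. Make the sites $3E<k\le K-2$ on-anchors. Site $2E$ is a stronger off-anchor with $\beta_{2E}=-Z$, where $Z\ge A$ is a fixed power of $K$ chosen below.

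*2) Blocks.* Split the sites $2E<k\le3E$ into $N$ consecutive slots of length $\kappa W+2$. Slot $j$ contains one anchor, then a block $I_j$ of $\ell_j=\kappa|v_j|$ sites starting at site $k_j$, and then anchors in the remaining positions. If $b>0$, the left anchor is off and the right anchors are on. If $b<0$, reverse these values.

On $I_j$, set

$$(\beta_k)_{k\in I_j}=(-b+b\psi_j,\ -b,\ \dots,\ -b,\ -b-b\psi_j). \tag{8}$$

The sum of the first $i$ entries is $bX(i)$, where $X(i)=\psi_j-i$ for $i<\ell_j$ and $X(i)=-\ell_j$ for $i\ge\ell_j$. Write $\langle X\rangle=\sum_{i\ge1}(1-q)q^{i-1}X(i)$. The identity $q^k=\sum_{i\ge k}(1-q)q^i$ gives

$$\sum_{k\in I_j}\beta_kq^k=bq^{k_j}\langle X\rangle,\qquad\sum_{k,l\in I_j}\beta_k\beta_lq^{\max(k,l)}=b^2q^{k_j}\langle X^2\rangle.$$

By (6), there is a compact interval $\mathcal I\subset(0,2J/|b|)$ with rational endpoints that contains $\psi_*=1/(1-q)$ in its interior. As $\ell_j\to\infty$, uniformly for $\psi_j\in\mathcal I$,

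$$\langle X\rangle\to\psi_j-\psi_*,\qquad\langle X^2\rangle\to(\psi_j-\psi_*)^2+\frac q{(1-q)^2}.$$

For large $\kappa$, the quadratic $\langle X^2\rangle+\operatorname{sgn}(v_j)\kappa h_j\langle X\rangle$ therefore has opposite signs at the endpoints of $\mathcal I$. Let $\psi_j$ be its root in $\mathcal I$. Put

$$\varsigma_j=-\operatorname{sgn}(bv_j),\qquad c_j=\frac{|b|q^{k_j}\langle X^2\rangle}{\kappa h_j}=\Theta\Big(\frac{q^{k_j}}{\kappa h_j}\Big).$$

We obtain

$$\sum_{k\in I_j}\beta_k=\varsigma_j|b|\kappa v_j,\qquad\sum_{k\in I_j}\beta_kq^k=\varsigma_jc_j,\qquad\sum_{k,l\in I_j}\beta_k\beta_lq^{\max(k,l)}=|b|\kappa h_jc_j. \tag{9}$$

Also, $c_{j+1}/c_j=O(Wq^{\kappa W})\le1/(8W)$ for large $\kappa$, so Lemma 5 applies.

*3) Offsets.* A mask *encodes* $\boldsymbol z$ if its anchors have their designated values, $\alpha_{K-1}=\alpha_K=1$, and it equals $z_j$ on $I_j$ when $\varsigma_j=1$ and $1-z_j$ when $\varsigma_j=-1$. The sites $k<2E$ are unrestricted. Using the values of $\beta$ defined so far, let

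$$\Gamma_j(\boldsymbol\alpha)=\sum_{k\in I_j}\sum_{l\le K-2}\beta_k\beta_l\alpha_lq^{\max(k,l)}.$$

On encoding masks, $\varsigma_j\Gamma_j/(|b|\kappa)$ is affine in $\boldsymbol z$. By (9), the coefficient of $z_i$ is $c_jv_i$ for $i<j$, $c_jh_j$ for $i=j$, and $v_jc_i$ for $i>j$. These are the coefficients of $\Phi_j$. Hence there is a constant $\zeta_j$ such that

$$\varsigma_j\big(\zeta_j+\Gamma_j(\boldsymbol\alpha)\big)=|b|\kappa\,\Phi_j(\boldsymbol z)\quad\text{whenever }\boldsymbol\alpha\text{ encodes }\boldsymbol z. \tag{10}$$

This constant does not depend on $Z$, and $\zeta_j=\tilde O(c_j)=\tilde O(\varepsilon^{1/2})$. Add $\zeta_j$ to the last entry of (8), leaving the definition of $\Gamma_j$ unchanged.

*4) Fuse.* Let $\Lambda=\sum_k\lambda_k$ and $\chi=\lambda_{K-1}/(2\Lambda)$, so that $\chi=q(1-q)/2+o(1)$. By (9), encoding masks satisfy

$$B(\boldsymbol\alpha)\triangleq\sum_{k\le K-2}\alpha_k\beta_k=B_0+|b|\kappa\,U(\boldsymbol z)+o(1), \tag{11}$$

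where $B_0$ is the value for $\boldsymbol z=\mathbf0$ before the offsets are added. Set

$$\vartheta=\chi\big(B_0+|b|\kappa(U_*+\tfrac12)\big),\qquad\beta_{K-1}=-\beta_K=\vartheta-\lambda_{K-1}/2.$$

We call site $K-1$ the *fuse*. The number $\vartheta=\tilde O(1)$ does not depend on $Z$.

For the all-ones mask, site $2E$ contributes $-Zc_j$ to $\varsigma_j(\zeta_j+\Gamma_j)$ and $-Z$ to $B$. The other contributions are $\tilde O(c_j)$ and $\tilde O(1)$, independently of $Z$. Choose $Z$ to be a large enough fixed power of $K$ that

$$\varsigma_j\big(\zeta_j+\Gamma_j(\mathbf1)\big)\le-c_j\quad\text{for all }j,\qquad\vartheta-\chi B(\mathbf1)\ge K. \tag{12}$$

*5) Rounding.* Replace each $y_k$ by an integer within distance $1$. This changes $\beta_k$ by at most $m_k/\sigma^2=O(\varepsilon)$.

The resulting integers have $O(K)$ bits. For rational model parameters they can be computed in polynomial time. It suffices to approximate $b$, one square root, and the roots $\psi_j$ of rational quadratics to $O(K)$ bits.

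### Analysis of the iteration

Let $\boldsymbol\mu$ and $\boldsymbol P$ be the posterior mean and covariance of $\tilde{\boldsymbol x}$. Put

$$\Lambda_\alpha=\sum_k\alpha_k\lambda_k,\qquad\xi=1+\frac{\sum_k\alpha_k\beta_k}{\Lambda_\alpha}.$$

**Lemma 6.** *For the constructed data, uniformly over $\gamma\in[\frac12,3]$ and masks with $\alpha_K=1$,*

$$\mu_k=\xi+\gamma\sum_lT_{kl}\alpha_l\beta_l+O(\varepsilon)=\xi+\tilde O(\varepsilon^{1/2}), \tag{13}$$

$$P_{kk}\le3t_k+1/\lambda_K, \tag{14}$$

$$\gamma^+=\Big(1-\frac1K\Big)\gamma+\frac1K\big(\xi^2+\tilde O(\varepsilon^{1/2})\big). \tag{15}$$

*Proof.* We have $\|\boldsymbol\beta\|_1=O(1/\varepsilon)$, $\Lambda_\alpha=\Theta(1/\varepsilon)$, and $\xi=O(1)$. The normal equations are

$$\boldsymbol\mu=\gamma\boldsymbol\Sigma\boldsymbol f,\qquad f_k=\alpha_k\big(\beta_k-\lambda_k(\mu_k-1)\big).$$

Write $\mu_k=\xi'+e_k$, where $\xi'=\gamma\sum_kf_k$ and $\boldsymbol e=\gamma\boldsymbol T\boldsymbol f$. By (7),

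$$\lambda_k|e_k|\le3\lambda_kt_k\|\boldsymbol f\|_1=O(\varepsilon^3)\|\boldsymbol f\|_1.$$

Summing the equations for $f_k$ gives

$$(\Lambda_\alpha+1/\gamma)(\xi'-\xi)=-\xi/\gamma+O(K\varepsilon^3)\|\boldsymbol f\|_1.$$

Since $\Lambda_\alpha|\xi-1|\le\|\boldsymbol\beta\|_1$, it follows that

$$\|\boldsymbol f\|_1\le2\|\boldsymbol\beta\|_1+O(1)+O(K\varepsilon^3)\|\boldsymbol f\|_1.$$

Therefore,

$$\|\boldsymbol f\|_1=O(1/\varepsilon),\qquad\xi'=\xi+O(\varepsilon),\qquad f_k=\alpha_k\beta_k+O(\lambda_k+\varepsilon^2).$$

Now $\sum_lt_l(\lambda_l+\varepsilon^2)=O(\varepsilon)$ and $\sum_lt_l|\beta_l|=\tilde O(\varepsilon^{1/2})$. These two bounds prove (13).

Under the model, the estimator $y_K/m_K$ of $\tilde x_k$ has mean squared error $\gamma(t_k-t_K)+1/\lambda_K$. This proves (14).

Finally, $\sum_ku_k^2=\tilde{\boldsymbol x}^{\mathsf T}\boldsymbol\Sigma^{-1}\tilde{\boldsymbol x}$, so

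$$K\gamma^+=\xi'^2+\gamma^2\boldsymbol f^{\mathsf T}\boldsymbol T\boldsymbol f+\gamma\operatorname{tr}\big[(\boldsymbol I+\gamma\boldsymbol\Delta\boldsymbol\Sigma\boldsymbol\Delta)^{-1}\big],$$

where $\boldsymbol\Delta=\operatorname{diag}(\sqrt{\alpha_k\lambda_k})$. The largest eigenvalue of $\boldsymbol\Delta\boldsymbol\Sigma\boldsymbol\Delta$ is at least $\Lambda_\alpha$. The others sum to at most $\sum_k\lambda_kt_k=O(K\varepsilon^3)$. Thus the trace is $K-1+O(\varepsilon)$. Also,

$$(\boldsymbol f^{\mathsf T}\boldsymbol T\boldsymbol f)^{1/2}\le\sum_k\sqrt{t_k}\,|f_k|=\tilde O(D^{-2E}+\varepsilon)=\tilde O(\varepsilon^{1/4}).$$

This proves (15). ∎

**Lemma 7.** *The mask $\boldsymbol\alpha^{(r+1)}$ encodes $\boldsymbol z(r)$, and $\gamma^{(r+1)}=1+\tilde O(\varepsilon^{1/2})$, uniformly for all $r$ up to and including the alarm. If there is no alarm, this holds for all $r$. If the alarm occurs at step $r_*-1$, then $\alpha_{K-1}^{(r)}=0$ for all $r>r_*$, and*

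$$\liminf_r\gamma^{(r)}\ge1+2\chi,\qquad L(\boldsymbol\theta^{(r_*+1)})-L(\boldsymbol\theta^{(r_*)})=\Omega(1/\varepsilon).$$

*Proof.* In normalized coordinates, the scores are

$$s_k=\beta_k\mu_k+\frac{\lambda_k}2\big(1-(\mu_k-1)^2-P_{kk}\big). \tag{16}$$

Since $t_{K-1}\|\boldsymbol\beta\|_1=O(\varepsilon^3)$, (13) gives $\mu_{K-1}=\xi+O(\varepsilon)$. Together with (14), this yields

$$s_{K-1}=\vartheta\xi-\frac{\lambda_{K-1}}2\,\xi(\xi-1)+O(1). \tag{17}$$

*Before the fuse turns off.* Suppose that every mask so far has $\alpha_k=1$ for all $k>3E$, as is true initially. The last two values of $\beta$ cancel up to rounding, and $\Lambda_\alpha=\Lambda+O(\varepsilon)$. Hence

$$\xi=1+B(\boldsymbol\alpha)/\Lambda+O(\varepsilon^2)=1+\tilde O(\varepsilon).$$

The update (15) is a convex combination and $\gamma^{(0)}=1$. So $\gamma=1+\tilde O(\varepsilon^{1/2})$, however many iterations have elapsed.

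For $k>3E$, the bracket in (16) is positive, so $s_k\ge\beta_k\mu_k$. By (4), these sites stay on, except possibly the fuse. For $k\le3E$, we have

$$s_k=\beta_k\mu_k+O(\varepsilon)=\beta_k+\tilde O(\varepsilon^{1/2}).$$

Thus all anchors take their designated values, and the maximization in (3) separates over the blocks.

By (2) and (8), the objective for block $j$ is, up to $o(1)$ and an additive constant,

$$b\psi_j(a_{\rm first}-a_{\rm last})-J\times(\text{number of transitions between its two adjacent anchors}).$$

These anchors differ, so the number of transitions is odd. The two constant patterns have value $-J$. A nonconstant pattern with one transition has value $-J-|b|\psi_j$, and every other pattern has value at most $-3J+|b|\psi_j$. Since $\psi_j\in\mathcal I$, the maximizer is constant on the block.

Its value is decided by the sign of

$$\sum_{k\in I_j}(s_k+b)=\zeta_j+\Gamma_j(\boldsymbol\alpha)+\tilde O(\varepsilon). \tag{18}$$

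To obtain (18), substitute the first expression in (13) into $s_k=\beta_k\mu_k+O(\varepsilon)$. The errors are as follows.

- Replacing $\xi$ by $1$, undoing the rounding, and omitting $l\in\{K-1,K\}$ each cost $\tilde O(\varepsilon)$.
- For $k\ge2E$, we have $t_k=q^k+O(\varepsilon)$.
- Replacing $\gamma$ by $1$ and removing the offsets from the double sum cost $\tilde O(\varepsilon^{1/2}q^{2E})=\tilde O(\varepsilon)$.

The error in (18) is $o(c_N)$, because $c_N=\Omega(\varepsilon^{3/4}/K)$. By (12), the first iteration therefore gives the block values for $\boldsymbol z=\mathbf0$. By (10) and Lemma 5, every subsequent iteration performs one update of the chain.

For the fuse, (17) becomes $s_{K-1}=\vartheta-\chi B(\boldsymbol\alpha)+O(1)$. By (12), it stays on in the first iteration. On an encoding mask, (11) gives

$$s_{K-1}=\chi|b|\kappa\big(U_*+\tfrac12-U(\boldsymbol z)\big)+O(1).$$

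For large $\kappa$, (4) shows that the fuse stays on if $U(\boldsymbol z)\le U_*$ and turns off otherwise. This completes the induction up to the alarm.

*After the fuse turns off.* Suppose $\gamma\in[\frac12,3]$, the fuse is off, and all other sites $k>3E$ are on. Then

$$\xi=1+\chi'+o(1),\qquad\chi'=\frac{\lambda_{K-1}}{2(\Lambda-\lambda_{K-1})}\in[\chi,\tfrac12].$$

By (17), $s_{K-1}=-\Omega(1/\varepsilon)$, so the fuse stays off. The bracket in (16) is still positive for $k>3E$, so the other sites there stay on. By (15), $\gamma$ remains in $[\frac12,3]$. These conditions therefore persist, and

$$\liminf_r\gamma^{(r)}\ge(1+\chi)^2-o(1)\ge1+2\chi.$$

Between iterates $r_*$ and $r_*+1$, the posterior mean of $\tilde x_K$ moves by $\chi'+o(1)$. Its new variance is at most $1/\lambda_K$. The divergence in (5) is at least that of these Gaussian marginals, and hence at least $\lambda_K(\chi'+o(1))^2/2=\Omega(1/\varepsilon)$. ∎

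### Proof of Theorem 1

Apply the construction to the chain of Lemma 4(a). Then $K=16(4n+1)(2\kappa+2)$ and $r_*=3\cdot2^n-1$. Distinct chain states have distinct encodings. Lemma 7 gives Part 1 for a sufficiently small $c>0$ and all large $n$.

For the chains of Lemma 4(b), the construction takes polynomial time. By Lemma 7, the absence of an alarm gives $\sup_r\gamma^{(r)}\le1+c$, while an alarm gives $\liminf_r\gamma^{(r)}\ge1+2c$. This proves Part 2. ∎

## Appendix B: Proof of Theorem 2

We show that each mask change gains an inverse-polynomial amount of objective. Once the objective is large, the learned variance restricts the direction in which each site can change. Implied constants in this appendix depend only on the prior.

Rescale so that $\sigma=1$. Let $\boldsymbol B$ be the bidiagonal matrix with $\boldsymbol u=\boldsymbol B\boldsymbol x$, and put $\boldsymbol R=(\boldsymbol B^{\mathsf T}\boldsymbol B)^{-1}$. Since $|D|\le1$, the entries of $\boldsymbol B^{-1}$ have magnitude at most $1$. Thus

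$$\|\boldsymbol B\|\le2,\quad x_k^2\le K\|\boldsymbol B\boldsymbol x\|^2,\quad R_{kk}\le K,\quad\|\boldsymbol R\|\le K^2,\quad(\boldsymbol B^{\mathsf T}\boldsymbol B)_{kk}\in[1,2].$$

Write $\bar y_k=\alpha_ky_k$. From now on, $\boldsymbol P$ and $\boldsymbol\mu$ are the posterior moments of $\boldsymbol x$:

$$\boldsymbol P=(\boldsymbol B^{\mathsf T}\boldsymbol B/\gamma+\operatorname{diag}\boldsymbol\alpha)^{-1}\preceq\gamma\boldsymbol R,\qquad\boldsymbol\mu=\boldsymbol P\bar{\boldsymbol y}.$$

Direct calculation gives

$$K\gamma^+=\|\boldsymbol B\boldsymbol\mu\|^2+\gamma\Big(K-\sum_k\alpha_kP_{kk}\Big),\qquad2s_k=y_k^2-(y_k-\mu_k)^2-P_{kk}. \tag{19}$$

Up to a constant independent of $\boldsymbol\theta$, the objective equals

$$G=\tfrac12\bar{\boldsymbol y}^{\mathsf T}\boldsymbol P\bar{\boldsymbol y}-\tfrac12\log\det(\boldsymbol I+\gamma\boldsymbol R\operatorname{diag}\boldsymbol\alpha)+\log p(\boldsymbol\alpha). \tag{20}$$

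The log-determinant lies in $[0,K\log(1+\gamma K^2)]$, and $-O(K)\le\log p(\boldsymbol\alpha)\le0$. Writing $G_r$ for the value at iterate $r$, we have

$$G_0\ge-O(K\nu),\qquad2G\le\bar{\boldsymbol y}^{\mathsf T}\boldsymbol P\bar{\boldsymbol y}\le\min\{1,\gamma K^2\}\|\boldsymbol y\|^2. \tag{21}$$

We use three lemmas.

**Lemma 8.** *There is $\delta>0$, independent of $K$, with the following property. If distinct masks solve the maximization in (3) for scores $\boldsymbol s$ and $\boldsymbol s'$, respectively, then they differ throughout an interval $I$ for which*

$$\max\Big\{\Big|\sum_{k\in I}s_k\Big|,\Big|\sum_{k\in I}s_k'\Big|\Big\}\ge\delta.$$

*Proof.* Tie-freeness implies $b\ne0$, as can be seen by comparing $001$ with $011$. By (2), complementing a constant interval changes $\log p$ by $\pm(\ell b+a)$, where $\ell$ is an integer and $a$ belongs to a fixed finite set. These changes are nonzero, so their magnitudes are at least some $\delta>0$.

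Exchanging the masks if necessary, take a maximal interval $I$ on which $(\alpha_k,\alpha_k')=(1,0)$. Complement it in both masks. At a neighboring site, the pair of bits is $(0,0)$, $(1,1)$, or $(0,1)$. In each case, the total number of transitions does not increase.

Since $J>0$, the two changes in $\log p$ have a nonnegative sum. One of them is therefore at least $\delta$. Optimality of the corresponding mask forces its score to fall by at least $\delta$. ∎

**Lemma 9.** *If $r\ge1$ and $\boldsymbol\alpha^{(r+1)}\ne\boldsymbol\alpha^{(r)}$, then $G_{r+2}-G_{r-1}=\Omega(K^{-7})$.*

*Proof.* Put $\eta=c_0K^{-7/2}$ for a sufficiently small constant $c_0>0$, and let $\rho_i=\gamma^{(i+1)}/\gamma^{(i)}$. If $|\rho_i-1|>\eta/8$ for some $i\in\{r-1,r,r+1\}$, then (5) proves the claim. Assume otherwise, and write $\gamma=\gamma^{(r)}$.

We first show that $\gamma\ge\eta$. If not, (19) gives $\|\boldsymbol B\boldsymbol\mu\|^2=O(K^2\gamma\eta)$ at each of these three iterates. Using $\bar{\boldsymbol y}=\boldsymbol P^{-1}\boldsymbol\mu$, we obtain at each of them

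$$|\mu_k|=O(K^{3/2}\sqrt{\gamma\eta}),\qquad\|\bar{\boldsymbol y}\|=O(K\sqrt{\eta/\gamma}),\qquad P_{kk}=O(K\eta).$$

A changed site is on at iterate $r$ or $r+1$, so $|y_k|=O(K\sqrt{\eta/\gamma})$. Its scores $y_k\mu_k-(\mu_k^2+P_{kk})/2$ at iterates $r-1$ and $r$ are therefore $O(K^{5/2}\eta)$. Their sums over any interval of changed sites are $O(c_0)$. For small $c_0$, this contradicts Lemma 8.

Now take a changed site $k$, and let $a=(\boldsymbol B^{\mathsf T}\boldsymbol B)_{kk}\in[1,2]$. The posterior precision of $x_k$, conditional on all other states, changes from

$$a/\gamma+\alpha_k^{(r)}\qquad\text{to}\qquad a/(\rho_r\gamma)+1-\alpha_k^{(r)}.$$

Since $\gamma/a\ge\eta/2$ and $|\rho_r-1|\le\eta/8$, the larger is at least $1+\eta/4$ times the smaller. By the chain rule for divergence, the last term of (5) is $\Omega(\eta^2)$. ∎

**Lemma 10.** *There is a constant $C_0\ge1$ such that, for every $g\ge C_0K^6$, only $O(\nu+K)$ iterations with $g\le G_r<2g$ change the mask.*

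*Proof.* These iterations are consecutive. At each of them, $\|\boldsymbol B\boldsymbol\mu\|^2\le K\gamma^+$ gives

$$2g\le\boldsymbol\mu^{\mathsf T}\boldsymbol P^{-1}\boldsymbol\mu\le(K^2+1/\gamma)\|\boldsymbol B\boldsymbol\mu\|^2\le(K^2+1/\gamma)K\gamma^+.$$

Hence $\gamma^+\ge\min\{g/K^3,2\gamma\}$. At the first such iteration, (21) gives $\gamma\ge2g/(K^2\|\boldsymbol y\|^2)$. After $O(\nu)$ iterations, all the remaining ones therefore satisfy

$$\gamma\ge g/K^3\ge C_0K^3\ge8.$$

Consider one of these remaining iterations. The mean $\boldsymbol\mu$ minimizes

$$\sum_k\alpha_k(y_k-x_k)^2+\|\boldsymbol B\boldsymbol x\|^2/\gamma,$$

and the minimum equals $\|\bar{\boldsymbol y}\|^2-\bar{\boldsymbol y}^{\mathsf T}\boldsymbol P\bar{\boldsymbol y}$. Testing $\boldsymbol x=\bar{\boldsymbol y}$ bounds this minimum by $4\|\bar{\boldsymbol y}\|^2/\gamma$. Consequently, $\|\boldsymbol B\boldsymbol\mu\|\le2\|\bar{\boldsymbol y}\|$, and (20) gives

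$$\|\bar{\boldsymbol y}\|^2\le2\bar{\boldsymbol y}^{\mathsf T}\boldsymbol P\bar{\boldsymbol y}=O\big(g+K\log(1+\gamma K^2)+K\big)=O(\gamma K^3).$$

The normal equations now yield

$$\sum_k\alpha_k(y_k-\mu_k)^2=\|\boldsymbol B^{\mathsf T}\boldsymbol B\boldsymbol\mu\|^2/\gamma^2=O(K^3/\gamma)=O(1).$$

A site that is on has $P_{kk}\le1$. By (4) and (19), it can turn off only if $y_k^2\le C_1$, where $C_1$ does not depend on $C_0$.

A site that is off has $P_{kk}\ge1/(\boldsymbol P^{-1})_{kk}\ge\gamma/2$. It can turn on only if $y_k^2\ge\gamma/2-2J_0$, which exceeds $C_1$ when $C_0$ is large. Thus each site changes at most once during the remaining iterations. ∎

### Proof of Theorem 2

Each iteration belongs to at most three of the windows in Lemma 9. By (21), the number of changes made while $G_r<C_0K^6$ is therefore $O\big(K^7(K^6+K\nu)\big)$.

Since $G_r\le\|\boldsymbol y\|^2/2$, the remaining values of $G_r$ lie in $O(\nu)$ ranges of the form $[g,2g)$. By Lemma 10, these account for $O(\nu^2+K\nu)$ changes. Adding the two bounds proves the count.

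After the last change, $\gamma^+$ is a fixed nondecreasing function of $\gamma$. Indeed, the derivative of $\mathbb E\|\boldsymbol u\|^2$ with respect to $-1/(2\gamma)$ is the posterior variance of $\|\boldsymbol u\|^2$. Hence $\gamma^{(r)}$ is eventually monotone.

If the final mask is zero, then $\gamma^+=\gamma$. Otherwise $G\to-\infty$ as $\gamma\to\infty$, so the sequence is bounded. In both cases it converges. ∎
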